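# The sample complexity of Wasserstein conditional independence testing for two real variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X,Y$ take values in $[0,1]$, let $Z$ have a density on $[0,1]^d$ bounded above and below, and suppose that the conditional law of $(X,Y)$ is a $W_p$-Lipschitz function of $Z$. We study how many samples are needed to distinguish conditional independence from dependence of average size $\varepsilon$ in $W_1$. We find the exponent of $1/\varepsilon$ exactly for every $d$ and every $p\in[4/3,\infty]$, and to within $1/20$ for $1\le p<4/3$. Under total variation smoothness the exponent is $(d+4)/2$. Under Wasserstein smoothness it is strictly larger once $d\ge5$. It then equals $4(d+1)^2/(5d+6)$ for $p\ge3$, and is at least $d+\frac12$ for $p=1$.

---

Let $X$ and $Y$ be real random variables and let $Z$ be a random vector in $\mathbb R^d$. Deciding whether $X\perp\!\!\!\perp Y\mid Z$ is the basic step of constraint-based causal discovery, where $Z$ collects $d$ further variables. Shah and Peters [SP20] proved that for continuous $Z$ this cannot be done without assumptions. Warren [W21] proposed assuming that $z\mapsto\mathcal L_{(X,Y)|Z=z}$ is Lipschitz for the Wasserstein distance $W_p$, and showed that a binned plug-in test then controls both kinds of error. This assumption admits moving atoms and mutually singular conditional laws, which smoothness in total variation excludes. It was left open how many samples the problem requires, and whether this generality has a statistical cost.

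Here we answer both questions when $X,Y$ are bounded, the density of $Z$ is bounded above and below on a cube, and dependence is measured by the average $W_1$ distance to the product of the conditional marginals. The exponent is determined exactly for $p\ge4/3$, and within $1/20$ otherwise. For $d\le2$, Wasserstein smoothness does not change the exponent. For large $d$ it raises it from about $d/2$ to between $4d/5$ and $d$, depending on $p$. Thus for $p=1$ the required sample size is roughly squared.

The reason is that a Wasserstein-Lipschitz family can carry narrow spikes of mass which are too light to be found from the data. If the spikes of $X$ and of $Y$ oscillate together on a very short scale in $z$, a conditionally independent law imitates a dependent one. To tell the two apart one needs two pairs of observations in the same bin, each pair being much closer in $z$ than the width of the bin.

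Section 1 states the result. Section 2 constructs a test from such pairs. Section 3 proves the lower bounds, with two technical lemmas deferred to the appendices. Section 4 discusses what remains open.

The closest earlier result is due to Neykov, Wasserman, Kim and Balakrishnan [NWKB23]. For $d=1$, $W_1$ smoothness, $W_2$ separation and an arbitrary law of $Z$, they obtain the critical radius $n^{-1/5}$ up to logarithms. Total variation smoothness with low-dimensional $Z$ is treated in [NBW21], and the discrete problem in [CDKS18]. Several of our tools are borrowed. The multiresolution bound for $W_1$ is used as in [WB19, NWKB23], and our weights are a version of the flattening of [DK16, CDKS18]. Close-pair differences are familiar from variance estimation [SGWH20]; nested bins and bins of size two appear in [KNBW22, CHB26]. Moment matching goes back to [LNS99], and rapidly oscillating nuisance functions drive the lower bounds of [KBRW24, AL26]. The new elements are the role of the hidden spikes and the sharp analysis of their effect.

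## 1. Sample complexity under Wasserstein smoothness

Write $P_z=\mathcal L_{(X,Y)|Z=z}$, let $\mu_z,\nu_z$ be its marginals, and put
$$\Delta(P)=\mathbb E\,W_1(P_Z,\mu_Z\otimes\nu_Z).$$
Conditional independence is the statement $\Delta(P)=0$.

**Definition 1.** Fix $d\ge1$, $L>0$ and $B\ge1$. For $p\in[1,\infty]$, let $\mathcal P_p$ consist of the laws on $[0,1]^2\times[0,1]^d$ for which $Z$ has a density with values in $[1/B,B]$ and
$$W_p(P_z,P_{z'})\le L|z-z'|\quad\text{for all }z,z'.$$
Let $n_p(\varepsilon)$ be the least sample size at which some test of $\Delta=0$ against $\Delta\ge\varepsilon$ has worst-case Type I and Type II errors over $\mathcal P_p$ summing to at most $1/3$. Define $\mathcal P_{TV}$ and $n_{TV}$ likewise, with total variation in place of $W_p$.

Set $\beta=\min\{2,\ p-\frac d{d+1}\}$ and
$$\gamma=(d+1)\Big(1-\frac{d+2}{4d+6+2d/\beta}\Big),\qquad \Gamma=\max\Big\{\frac{d+4}2,\ \gamma\Big\}.$$
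Let $\gamma_-$ be given by the formula for $\gamma$ with $4d+4$ in place of $4d+6$.

**Theorem 2.** *As $\varepsilon\to0$, with $d,p,L,B$ fixed:*

1. *$n_p(\varepsilon)\le\varepsilon^{-\Gamma}\log^C(1/\varepsilon)$ for a constant $C$.*
2. *If $\Gamma=(d+4)/2$, or if $d\ge2$ and $p\ge d/(d-1)$, then*
$$n_p(\varepsilon)=\varepsilon^{-\Gamma+o(1)}.$$
*This covers every $d$ when $p\ge4/3$, and every $p$ when $d\le2$.*
3. *In the remaining cases $n_p(\varepsilon)\ge\varepsilon^{-\gamma_-+o(1)}$, and $\Gamma-\gamma_-<\min\{1/20,\ 2/(d+2)^2\}$.*
4. *For every $d$, $n_{TV}(\varepsilon)=\varepsilon^{-(d+4)/2+o(1)}$.*

Some values of the exponent follow. Brackets give lower and upper bounds.

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=10$ | $d\to\infty$ |
|---|---|---|---|---|---|---|
| $TV$ | 3 | 3.5 | 4 | 4.5 | 7 | $\sim d/2$ |
| $p\ge3$ | 3 | 3.5 | 4 | 4.645 | 8.643 | $\sim4d/5$ |
| $p=2$ | 3 | 3.5 | 4 | 4.785 | 8.948 | $\sim5d/6$ |
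| $p=1$ | 3 | [3.5, 3.524] | [4.5, 4.517] | [5.5, 5.512] | [10.5, 10.504] | $\sim d$ |

*Remark.* Up to the value of $L$, the null laws in $\mathcal P_\infty$ are exactly the structural models $X=f_1(Z,E_1)$, $Y=f_2(Z,E_2)$ with independent noises and with $f_1,f_2$ Lipschitz in $z$. For the nontrivial direction, use conditional quantile functions. So the loss already occurs for Lipschitz mechanisms with non-additive noise.

## 2. Conditional independence testing via close pairs

Fix a small dyadic number $h$, and put $n=h^{-\Gamma}$ and $\rho=n^{-1/(d+1)}$. *Bins* are the dyadic cubes of side $h$. Except with probability $o(1)$, we can extract three independent Poisson samples of mean size $n$ from $\lceil 4n\rceil$ observations. In this section $\lesssim$ hides constants and fixed powers of $\log(1/h)$, uniformly over $\mathcal P_p$.

For dyadic $\delta\in[h,1]$ put $\tau=h/\delta$ and $\varphi_i(x)=(1-|x/\delta-i|)_+$, for $0\le i\le1/\delta$. Round $X$ to the index $i$ with probability $\varphi_i(X)$, and round $Y$ independently. Denote the rounded conditional laws by $P_z^\delta,\mu_z^\delta,\nu_z^\delta$, and put $C_z^\delta=P_z^\delta-\mu_z^\delta\otimes\nu_z^\delta$.

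**Lemma 3.** *We have $\|C_z^\delta-C_{z'}^\delta\|_1\lesssim|z-z'|/\delta$ and*
$$W_1(P_z,\mu_z\otimes\nu_z)\lesssim h+\sum_\delta\delta\|C_z^\delta\|_1.$$

*Proof.* Every sum $\sum\pm\varphi_i\otimes\varphi_j$ is $O(1/\delta)$-Lipschitz, and $W_1\le W_p$. This gives the first bound. For the second, let $f$ be 1-Lipschitz with $f(0)=0$, and let $f_\delta$ be its bilinear interpolant on the $\delta$-grid. Then $\|f-f_h\|_\infty=O(h)$ and $f_1=O(1)$. Moreover $f_\delta-f_{2\delta}$ is a combination of the $\varphi_i\otimes\varphi_j$ with coefficients $O(\delta)$. Sum over $\delta$ and apply Kantorovich duality. ∎

The first sample is used to build weights. Let $r_0$ be the least dyadic number that is at least $\max\{h,n^{-1/d}\}$. Let $Q_r(z)$ be the dyadic cube of side $r$ containing $z$. With $r$ ranging over dyadic numbers in $[r_0,1]$, define
$$v_z(i)=\delta+\sum_r\frac1{nr^d}\sum_{k:\,Z_k\in Q_r(z)}\frac{\delta}{\delta+|X_k-i\delta|}.$$
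Define $v_z'(j)$ from $Y$ in the same way. Both are constant in $z$ on dyadic cubes of side $r_0$, and hence on bins. The next lemma measures how much spikiness can escape these weights.

**Lemma 4.** *With probability $1-o(1)$, the following hold for all $\delta$ and all $z,z'$ in a common dyadic cube of side $g\le r_0$:*
$$\sum_iv_z(i)\lesssim1,\qquad\sum_i\frac{\mu_z^\delta(i)^2}{v_z(i)}\lesssim1+\frac\rho\delta,\tag{1}$$
$$\sum_i\frac{(\mu_z^\delta(i)-\mu_{z'}^\delta(i))^2}{v_z(i)}\lesssim\tau+\Big(\frac g\delta\Big)^{p\wedge2}+\frac\rho\delta\Big(\frac g\delta\Big)^\beta.\tag{2}$$
*The same bounds hold for $\nu$ and $v'$.*

*Proof.* By Poisson tail bounds, two things hold with probability $1-o(1)$. Every dyadic cube $Q$ of side $r\ge r_0$ contains $\lesssim nr^d$ points. Also, for every grid interval $I$, the count of $\{Z\in Q,\ X\in I\}$ is at least half its mean whenever that mean exceeds $C\log n$. The first property gives $\sum_iv_z(i)\lesssim1$.

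Let $q_z$ be the quantile function of $\mu_z$, so that $\|q_z-q_{z'}\|_p\le L|z-z'|$. Put
$$V_z(u)=1+\sum_rr^{-d-1}\int_{Q_r(z)}|q_z(u)-q_{z'}(u)|\,dz'.$$
Minkowski's inequality gives $\|V_z\|_p\lesssim1$. For $V\ge1$ let
$$E=\{u:\ |q_z(u)-i\delta|<\delta,\ V_z(u)\le V\}.$$
If $u\in E$, then $|q_{z'}(u)-i\delta|\le\delta+2rV$ for at least half of the $z'\in Q_r(z)$. So the count of $\{Z\in Q_r(z),\ |X-i\delta|\le\delta+2rV\}$ has mean at least $nr^d|E|/(2B)$. Consequently either $|E|\lesssim1/(nr^d)$ or $v_z(i)\gtrsim|E|\delta/(\delta+rV)$. Since $v_z(i)\ge\delta$, in both cases
$$\frac{|E|}{v_z(i)}\lesssim1+\frac{rV+1/(nr^d)}\delta.$$
Taking $r\asymp\max\{h,\rho V^{-1/(d+1)}\}$ gives
$$\frac{|E|}{v_z(i)}\lesssim\Psi(V):=1+\frac{\rho V^{d/(d+1)}+hV}\delta.$$
This choice of $r$ is unavailable only if $\rho V^{-1/(d+1)}<n^{-1/d}$. In that case $\Psi(V)\ge1/\delta$ and the bound is trivial.

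Now split $(0,1)$ according to the dyadic size of $V_z$. Keep $\{V_z\ge1/h\}$ as one piece, on which the bound is again trivial. Cauchy–Schwarz on these $O(\log(1/h))$ pieces shows that, for every $\psi\ge0$,
$$\sum_i\frac1{v_z(i)}\Big(\int_{|q_z-i\delta|<\delta}\psi\Big)^2\lesssim\int\psi^2\,\Psi(V_z).$$
The choice $\psi=1$ completes (1). For (2), apply this at both $z$ and $z'$ with $\psi=1\wedge(|q_z-q_{z'}|/\delta)$. Here $\|\psi\|_p\lesssim g/\delta$, so $\int\psi^2\lesssim(g/\delta)^{p\wedge2}$, while $\int\psi^2V_z\lesssim1$. Finally, $\beta+\frac d{d+1}\le p$, so Hölder's inequality gives
$$\int\psi^2V_z^{d/(d+1)}\le\int\psi^\beta V_z^{d/(d+1)}\lesssim(g/\delta)^\beta.\qquad∎$$

Let $g=g_\delta$ be the largest dyadic number not exceeding
$$\min\big\{n^{-1/d},\ \ \delta(h/\rho)^{1/\beta},\ \ \delta\tau^{1/(p\wedge2)}\big\}.\tag{3}$$
Then the right side of (2) is $\lesssim\tau$.

**Definition 5 (close-pair test).** In each dyadic cube of side $g$ that contains at least two points of the second sample, choose an ordered pair at random. Write its rounded values as $(I,J,Z)$ and $(\tilde I,\tilde J,\tilde Z)$. For a bin $b$ put
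$$S(b,i,j)=\sum_{\text{pairs}}1_{Z\in b}\,\frac{(1_{I=i}-1_{\tilde I=i})(1_{J=j}-1_{\tilde J=j})}{\sqrt{v_b(i)v_b'(j)}}.$$
Define $S'$ likewise from the third sample, and let $\theta_\delta=n^2g^dh^{d/2}\tau$. Reject if $\langle S,S'\rangle>\theta_\delta^2\log^{C_1}(1/h)$ for some $\delta$.

**Proposition 6.** *For suitable constants $C_1,C_2$, both errors of this test against $\Delta\ge h\log^{C_2}(1/h)$ tend to zero, uniformly over $\mathcal P_p$. The same holds over $\mathcal P_{TV}$ if we take instead $n=h^{-(d+4)/2}$ and $g\asymp n^{-1/d}$.*

*Proof.* We first check that
$$n^2g^dh^{d/2+2}\gtrsim\delta+\rho.\tag{4}$$
If the first term attains the minimum in (3), this follows from $\Gamma\ge(d+4)/2$. For the other two cases, note that $n\ge h^{-\gamma}$ is equivalent to
$$n^2h^{3d/2+2}(h/\rho)^{d/\beta}\ge\rho.\tag{5}$$
If the second term attains the minimum, then $\rho\ge h$. By (5), the left side of (4) is then $\gtrsim(\delta/h)^d\rho\ge\max\{\delta,\rho\}$.

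If the third term attains the minimum, the left side of (4) is of order
$$n^2h^{3d/2+2}(\delta/h)^{d(1-1/(p\wedge2))}.$$
We have $n^2h^{3d/2+2}\ge\max\{\rho,h\}$, by (5) if $\rho\ge h$, and because $n>h^{-d-1}$ otherwise. This suffices when $d\ge2$ and $p\ge d/(d-1)$, since the last exponent is then at least one. In the remaining cases $\Gamma\ge3d/4+1$, so that $n^2h^{3d/2+2}\ge1$. For $d\le4$ this inequality is clear. For $d\ge5$ we have $\beta<1/2$, and hence $\gamma\ge(d+1)(7d+4)/(8d+6)\ge3d/4+1$.

Condition on the event of Lemma 4, and drop $\delta$ from the notation. Let $\Pi_b$ be the intensity of the selected pairs $(Z,\tilde Z)$ with $Z\in b$. Its mass is $\asymp n^2g^dh^d$. Write $\|H\|_v^2=\sum H(b,i,j)^2/(v_b(i)v_b'(j))$. Then $\|\mathbb ES\|=\|H\|_v$, where
$$H(b,\cdot,\cdot)=\int\big[C_z+C_{\tilde z}+(\mu_z-\mu_{\tilde z})\otimes(\nu_z-\nu_{\tilde z})\big]\,d\Pi_b.$$
By (2), the last summand contributes $\lesssim\theta$ to this norm. So $\|\mathbb ES\|\lesssim\theta$ under the null.

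Suppose that $\Delta\ge Kh$, where $K=\log^{C_2}(1/h)$ with $C_2$ large. By Lemma 3, some $\delta$ has $\int\|C_z\|_1\,dz\gtrsim K\tau$. Also $C_z$ varies by $\lesssim\tau$ on each bin. We claim that
$$\sum_b\Big\|\int(C_z+C_{\tilde z})\,d\Pi_b\Big\|_1\gtrsim n^2g^dK\tau.$$
This is immediate if $g\le h$. If $g>h$, consider one cube of side $g$. Let $\pi_b$ be the conditional probabilities of its bins, let $\bar C_b=\mathbb E[C_Z\mid Z\in b]$, and let $\bar C=\sum\pi_b\bar C_b$. Then $\sum\pi_b\|\bar C_b+\bar C\|_1$ is at least $2\|\bar C\|_1$, and therefore at least $\frac23\sum\pi_b\|\bar C_b\|_1$. The claim follows. By Cauchy–Schwarz and (1), $\|\mathbb ES\|\gtrsim K\theta$.

It remains to bound the variance. Different cubes contribute independently to $S$, and each contributes a signed sum of four weighted basis vectors. So the covariance $\Sigma$ of $S$ satisfies $\Sigma\preceq4\,\mathrm{diag}(G/(vv'))$, where
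$$G(b,\cdot,\cdot)=H(b,\cdot,\cdot)+2\int(\mu_z\otimes\nu_{\tilde z}+\mu_{\tilde z}\otimes\nu_z)\,d\Pi_b.$$
Using $v,v'\ge\delta$, then (1) and (4), we get
$$\|\Sigma\|_{HS}\lesssim\frac{\|\mathbb ES\|}\delta+\theta\,\frac{\delta+\rho}{\delta h}\lesssim\theta(\|\mathbb ES\|+\theta).$$
Thus $\langle S,S'\rangle$ has mean $\|\mathbb ES\|^2$ and variance
$$2\langle\mathbb ES,\Sigma\,\mathbb ES\rangle+\|\Sigma\|_{HS}^2\lesssim\theta(\|\mathbb ES\|+\theta)^3.$$
Choose $C_1$ and then $C_2$ large, and apply Chebyshev's inequality with a union bound over $\delta$.

A law in $\mathcal P_{TV}$ is $W_1$-Lipschitz, so Lemma 3 and (1) still hold. The left side of (2) is now $\lesssim g^2/\delta\lesssim\tau$, and (4) is immediate. The rest of the proof is unchanged. ∎

## 3. Lower bounds via hidden spikes

In this section $Z$ is uniform, $\lesssim$ hides only constants, and the notation of Section 2 is released. We use the following fact [AGS08, Theorem 8.3.1]. If a weakly continuous path of probability densities solves $\partial_tF+\operatorname{div}J=0$, then its $W_p$ speed is at most $\|J/F\|_{L^p(F)}$. On a compact set, the cases $p=1,\infty$ follow by taking limits.

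In particular, suppose that a density on a square of side $a$ is constant on quadrants and lies between $\frac12$ and $\frac32$ times the uniform density. Integrating its time derivative along the coordinate directions to obtain $J$ shows that
$$W_\infty\text{ speed}\lesssim a\times(\text{relative rate of change of the density}).\tag{6}$$

The *core* of a cube $Q$ is the concentric cube of half the side. Let $\chi_Q$ be a cutoff with values in $[0,1]$ which equals one on the core, vanishes outside $Q$, and has Lipschitz constant $O(1/\text{side})$. We begin with the classical bound [IS03].

**Lemma 7.** *Both $n_p(\varepsilon)$ and $n_{TV}(\varepsilon)$ are $\gtrsim\varepsilon^{-(d+4)/2}$.*

*Proof.* Let $s_0=\pm1$ on the two halves of $[0,1]$. Take cubes $b$ of side $h$, independent signs $\varsigma_b$, and the density
$$1+ch\sum_b\varsigma_b\chi_b(z)s_0(x)s_0(y).$$
For small $c$ this lies in $\mathcal P_{TV}$ and, by (6), in $\mathcal P_\infty$. It has $\Delta\gtrsim h$. Under the uniform law, the second moment of the mixture likelihood ratio is
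$$\mathbb E\Big(1+c^2h^2\sum_b\varsigma_b\varsigma_b'\int\chi_b^2\Big)^n\le\exp(Cn^2h^{d+4}).$$
Take $h\asymp\varepsilon$. ∎

From now on we may assume $\gamma>(d+4)/2$, that is,
$$(d-2)(4d+6+2d/\beta)>2(d+1)(d+2).\tag{7}$$
This forces $d\ge3$, and $\beta<3/11$ if $d=3$. In particular $d\ge2\beta$.

### 3.1. Scales

Put $\gamma_*=\gamma$ if $p\ge d/(d-1)$, and $\gamma_*=\gamma_-$ otherwise. Let $m=1-\gamma_*/(d+1)$ and $M=\varepsilon^{-m}$. Define
$$(V,A,t)=\begin{cases}(1,\ M^{-1/2},\ 1),&\beta=2,\\ (M^{1/\beta},\ 1,\ M^{-p/\beta}),&\beta<2,\end{cases}$$
$$\rho=\varepsilon M,\qquad w=\rho V^{d/(d+1)},\qquad R=w/V,\qquad g=\varepsilon A/V.$$
A spike will have mass about $w$, persist over a distance $R$ in $z$, and move at speed about $V$. The spikes will have total mass about $t$, and will oscillate with relative amplitude $A$ on the scale $g$.

When $\beta<2$ we have $w=\varepsilon V^p$ and $R=\varepsilon V^{p-1}$. In that case also $w^2\le\varepsilon$, because $m\le(d+2)/(4d+4+2d/\beta)\le\beta/(2p)$. In all cases $g\le\varepsilon\le R\le\rho\le w$. Round these five lengths down to powers of $4$, and reset $M=\rho/\varepsilon$ and $N=w/\varepsilon$.

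Fix $\eta\in(0,1)$ and an integer $D\ge(2d+10)/\eta$. Constants may depend on both. Put $\zeta=\varepsilon^\eta$, and draw a Poisson sample of mean size
$$n=\zeta\rho^{-(d+1)}\asymp\varepsilon^{-\gamma_*+\eta}.$$
Write $k=n\varepsilon^d$, $q=(g/\varepsilon)^d$ and $\ell=\varepsilon A^2$. The definitions give
$$nR^dw\asymp\zeta,\quad k\rho=\zeta M^{-d},\quad tA^2w\asymp\varepsilon,\quad Vt^{1/p}=1,\quad w\lesssim t,\quad(A^2w)^2\lesssim\ell,\tag{8}$$
$$k^2q\varepsilon\asymp\begin{cases}\zeta^2\varepsilon^{d/2}M,&\gamma_*=\gamma,\\ \zeta^2\varepsilon^{d/2},&\gamma_*=\gamma_-.\end{cases}\tag{9}$$
Since $d\ge2\beta$, we have $m\le1/4$. Together with $d\ge3$ this gives
$$\varepsilon^{d/2}M^{d+3}\lesssim1,\qquad q+\ell\lesssim M^{-2},\qquad kq+kw\lesssim\zeta.\tag{10}$$

Dyadic cubes in $z$ of sides $\rho,R,\varepsilon$ are called *units*, *boxes* and *bins*. Dyadic intervals in $x$ or $y$ of lengths $w,\rho,\varepsilon$ are called *windows*, *slots* and *cells*. A bin is *active* if its core lies in the cores of its box and of its unit. A fixed positive fraction of the bins are active. Distances in $z$ are taken in the sup norm.

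We need three random objects, which are constructed in Appendix A.

**Lemma 8.** *There exist:*

*(a) An exchangeable random subset of $N/2$ given cells which has at most $D$ elements, is empty with probability at least $1/2$, and has $D$-wise independent indicators of mean $t/N$.*

*(b) A random $O(V\log(1/\varepsilon))$-Lipschitz function $\omega:\mathbb R^d\to[-w/4,w/4]$ which is a constant integer multiple of $\varepsilon$ on each bin core, with the following property. For $z_0,\dots,z_j$ in a box, $j\le D$, and any reals $y_i$,*
$$\mathbb P\big(|\omega(z_i)-\omega(z_0)-y_i|\le\varepsilon\text{ for }1\le i\le j\big)\lesssim\prod_{i=1}^j\frac{K(d_i)}N.$$
*Here $d_i$ is the distance from $z_i$ to its predecessors, $K(r)=N$ for $r\le C\varepsilon$, and $K(r)=R/r$ otherwise.*

*(c) A random $O(1/g)$-Lipschitz field $\lambda$ with values in the complex unit circle, such that $\mathbb E\lambda(z)=\mathbb E\lambda(z)\lambda(z')=0$ and $r(z,z')=\mathbb E\lambda(z)\bar\lambda(z')$ is real. Its restrictions to sets at mutual distances greater than $g$ are independent.*

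### 3.2. The two priors

Independently for each box and each window, choose a set of *heavy* cells in the middle half of the window by Lemma 8(a), and a shift $\omega$ by Lemma 8(b). Give each heavy cell $I_i$ independent marks $(a_i,u_i)$, with $(a_i,u_i/A)$ uniform on
$$\Omega=\Big[\frac1{4D},\frac1{2D}\Big]\times\Big[\frac1{800D},\frac1{400D}\Big].$$
Other cells have marks $(0,0)$. Write $I_i(z)=I_i+\omega(z)$, and let $W_i$ be the window containing $I_i$. For $z$ in a box $Q$ and a bin $b$, set
$$f_z=1+\chi_Q(z)\sum_ia_i\big(N1_{I_i(z)}-1_{W_i}\big),\qquad U_z=\psi_b(z)\,N\,s\sum_i\varsigma_{i,b}\,u_i1_{I_i(z)}.$$
Here $s(x)=\pm1$ on the two halves of each cell, and the $\varsigma_{i,b}$ are independent signs. The function $\psi_b$ is the cutoff $\chi_{\mathrm{core}(b)}$ if $b$ is active, and zero otherwise.

The density $f_z$ is at least $1/2$ and gives mass $w$ to every window. Also $|U_z|\le Af_z/100$. On an active core, $f_z$ does not depend on $z$ and is constant on cells. Let $f',U'$ be independent copies, for the variable $y$.

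A *model* on a unit is a triple $(\alpha,\alpha',\sigma)$ of scalar random fields in $z$, drawn independently for each bin. A real model defines the conditional density
$$F_z=f\otimes f'+\alpha\,U\otimes f'+\alpha'f\otimes U'+\sigma\,U\otimes U'.\tag{11}$$
This is a product density when $\sigma=\alpha\alpha'$. The model $(0,0,0)$ is called *blank*.

Let $\theta,\theta'$ be copies of $\sqrt2\,\mathrm{Re}\,\lambda$, and let $\phi$ be a uniform angle, with $\lambda,\theta,\theta',\phi$ independent. Both $\theta$ and $\theta'$ have covariance $r$. Define
$$G_0=(0,0,1),\qquad G_1=(\sqrt3\,\theta,\sqrt3\,\theta,1),\qquad G_2=(\sqrt6\,\theta,\sqrt6\,\theta',1).$$
In $G_j$, each of $\alpha,\alpha'$ has covariance $v_jr$, and their cross-covariance is $c_jr$, where $v=(0,3,6)$ and $c=(0,3,0)$. These numbers satisfy
$$\sum_j(c_j-1)=\sum_j(c_j-1)v_j=0.\tag{12}$$
We compare $G_j$ with the complex product model $H_j$ given by
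$$\alpha=\lambda+\sqrt{v_j(1+e^{\mathrm i\phi})}\;\theta,\qquad\alpha'=\bar\lambda+\sqrt{v_j(1-e^{-\mathrm i\phi})}\;\theta',\qquad\sigma=\alpha\alpha'.$$

This is not a probability model, but it can be extrapolated from probability models. For $y\in[-1,1]$, let $H_j(y)$ be the real product model with factors $\mathrm{Re}\,\alpha+y\,\mathrm{Im}\,\alpha$ and $\mathrm{Re}\,\alpha'+y\,\mathrm{Im}\,\alpha'$. By Lagrange interpolation there are finitely many fixed $y_l\in[-1,1]$ and real $\kappa_l$ such that
$$\mathrm{Re}\,\pi(\mathrm i)=\sum_l\kappa_l\,\pi(y_l)\quad\text{for every real polynomial }\pi\text{ of degree}\le2D.\tag{13}$$
Put $\kappa=\sum\kappa_l^+=1+\sum\kappa_l^-$. Each unit independently receives a model, as follows.

* Under the null prior: blank with probability $1/2$, and $H_j(y_l)$ with probability $\kappa_l^+/(6\kappa)$.
* Under the alternative prior: blank with probability $1/2$, $H_j(y_l)$ with probability $\kappa_l^-/(6\kappa)$, and $G_j$ with probability $1/(6\kappa)$.

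All these models have $|\alpha|,|\alpha'|\le9$ and $|\sigma|\le81$. Hence $F/(f\otimes f')\in[\frac12,\frac32]$.

Two more steps complete the construction.

*Spreading the dependence.* In units with model $G_0$ we alter the marks. Every non-heavy cell in the middle half of a window receives $(0,c_*/N)$, where $c_*>0$ is a small constant. We adjust the law on $\Omega$ so that every moment $\mathbb E[a_i^ju_i^l]$ with $l$ even and $j+l\le D$ is unchanged.

This adjustment is possible. Since $t/N\asymp(NA)^{-2}$ and $NA\gtrsim1$, the required changes in the moments on $\Omega$ are $O(c_*^2)$. Monomials are linearly independent on $\Omega$, so adding a small polynomial of mean zero to the uniform density achieves these changes. For small $c_*$ the bound on $F/(f\otimes f')$ persists.

*Adding noise.* In each unit, choose $D+1$ independent uniform cells in every slot. Let $\bar f$ be the equal mixture of the uniform densities on all the chosen cells, and put
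$$f^0_z=1+\tfrac12\chi_{\text{unit}}(z)(\bar f-1).$$
With probability $1/2$, *replace* $X$ by an independent draw from $f_Z^0$. Do the same for $Y$, independently and with an independent copy of $f^0$. This preserves conditional independence.

**Lemma 9.** *With probability $1-o(1)$ under either prior, $z\mapsto P_z$ is $\log^C(1/\varepsilon)$-Lipschitz for $W_p$. Under the null prior $\Delta=0$. Under the alternative prior $\Delta\gtrsim\varepsilon$ with probability $1-o(1)$.*

*Proof.* By Chernoff's bound and $t/w\gtrsim1$, with probability $1-o(1)$,
$$\text{every box has at most }(t/w)\log^2(1/\varepsilon)\text{ heavy cells, for }X\text{ and for }Y.\tag{14}$$
The windows containing heavy cells then have total mass at most $t\log^2(1/\varepsilon)$.

Outside the active cores, $F=f\otimes f'$. The distribution function of $f_z$ varies with $z$ only in windows containing heavy cells. There its $z$-gradient is $\lesssim w/R+|\nabla\omega|f_z$. So mass moves only in those windows, at speed $\lesssim V\log(1/\varepsilon)$.

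Inside an active core, each product of two cells has constant mass. The density on it changes at relative rate $\lesssim1/\varepsilon$, plus $O(A/g)$ if one of the two cells is a shifted heavy cell. By (6) the speed is $O(1)$, or $O(V)$ in the latter case.

Since $Vt^{1/p}=1$, this proves the Lipschitz bound for $F$. The density $f^0$ has $W_\infty$ speed $O(1)$. Lipschitz bounds pass to marginals, products and mixtures with fixed weights, and hence to $P_z$.

In a unit with model $G_0$, the measure $P_z-\mu_z\otimes\nu_z$ has density $\frac14U\otimes U'$. Integrate it against the $O(1)$-Lipschitz function
$$\varepsilon\,\mathrm{sign}\big(U(x)U'(y)\big)\,|\sin(2\pi x/\varepsilon)\sin(2\pi y/\varepsilon)|.$$
This gives $W_1(P_z,\mu_z\otimes\nu_z)\gtrsim\varepsilon\|U\|_1\|U'\|_1\gtrsim\varepsilon$ wherever $\psi_b=1$. With probability $1-o(1)$, a fixed positive fraction of the units have model $G_0$. ∎

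### 3.3. The priors cannot be distinguished

**Lemma 10.** *Undoing the alteration of the marks changes the law of the sample by $o(1)$ in total variation.*

*Proof.* It suffices to consider the sample before replacements. The windows of the points are independent and uniform. By (8), except with probability $O(\varepsilon^{-d-1}\zeta^D)$, every combination of a box and a window holds at most $D$ points, for $X$ and for $Y$.

On this event the likelihood has degree at most $D$ in the marks of each box and window. After averaging over $\varsigma$, it is even in every $u_i$. By $D$-wise independence, its expectation depends only on the moments that were preserved. ∎

From now on all marks have their original law. For a point with $Z$ in an active core, its *position* consists of $Z$ and the cells of $X$ and $Y$, and its *signs* are $s(X),s(Y)$. For any other point, the position is $(X,Y,Z)$. Positions and signs together are sufficient for the testing problem. The positions are independent of the models and of $\varsigma$. Given the design $\mathbf Z=(Z_j)_j$, the $X$-positions and the $Y$-positions are independent.

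Let $S,T$ be sets of points in the active cores of one unit. Under a given real model, (11) yields
$$\mathbb E\Big[\prod_Ss(X_j)\prod_Ts(Y_j)\,\Big|\,\text{positions}\Big]=\mathbb E\Big[\prod_{S\setminus T}\alpha(Z_j)\prod_{T\setminus S}\alpha'(Z_j)\prod_{S\cap T}\sigma(Z_j)\,\Big|\,\mathbf Z\Big]\,\Phi_S\,\Phi_T'.\tag{15}$$
Here $\Phi_S$ is the conditional expectation, given $\mathbf Z$ and the $X$-positions, of
$$\prod_{j\in S}1_{\{X_j\text{ not replaced}\}}\,(sU/f)(Z_j,X_j),$$
and $\Phi_T'$ is its analogue for $Y$. We call the first factor on the right of (15) the *field moment*.

**Lemma 11.** *If $|S|\le D$, then $\mathbb E[\Phi_S^2\mid\mathbf Z]\lesssim\ell^{|S|/2}$.*

*Proof.* Average first over $\varsigma$. The result is at most $A^{|S|}$ in absolute value. It vanishes unless all points of $S$ lie in shifted heavy cells, with an even number in each.

Fix a partition of $S$ into even blocks. Each block lies in one of at most $1/\varepsilon$ cells. Each cell is heavy with probability at most $t/N$, and captures a given point with probability at most $w$. By $D$-wise independence, a block of size $j$ therefore contributes
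$$\lesssim A^{2j}\,t\,w^{j-1}\asymp\ell\,(A^2w)^{j-2}\lesssim\ell^{j/2}$$
to the second moment. Multiply over blocks, sum over partitions, and apply Jensen's inequality. ∎

When $\beta<2$ we need one sharper bound. It says that a collision of two points is more likely to come from the noise than from a heavy cell, even given the rest of the data. This is the purpose of the noise and of the shifts. The proof is in Appendix B.

**Lemma 12.** *Suppose that $\beta<2$ and $p\ge d/(d-1)$. Add four fixed points in one active core to the Poisson design, and let $S$ consist of two of them. Then*
$$\mathbb E\Big[\big(\mathbb E[\Phi_S^2\mid\mathbf Z]\big)^2\Big]\lesssim(\varepsilon/M)^2.$$

**Proposition 13.** *The laws of the sample under the two priors are at total variation distance $o(1)$.*

*Proof.* Call two points *close* if they share a bin and are within distance $g$. Call points of $S\cap T$ *double*, and points of $S\triangle T$ *single*. The pair $(S,T)$ is *admissible* if both of the following hold:

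* within each bin, $S$ meets every $X$-cell and $T$ meets every $Y$-cell in an even number of points;
* every single point is close to another point of $S\cup T$.

For inadmissible pairs, (15) vanishes in every model.

*Step 1: admissible pairs are small.* Join two points of a bin if they are close or share an $X$- or $Y$-window. By (10), the expected number of connected sets of size $D+1$ is $O(n\zeta^D)=o(1)$. Admissibility survives restriction to a union of components. So if all components have at most $D$ points, an admissible pair on more than $D$ points yields one whose size lies in $(D,2D]$.

Condition on $f,f'$ and the noise densities, and assume (14). Two points in a core then share a cell with probability $O(\rho\log^2(1/\varepsilon))$, independently for disjoint pairs. A unit has $M^d$ bins. Up to logarithms, a nonempty bin with $n_1$ single and $n_2$ double points thus contributes the factor
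$$M^d(k\rho)^{n_2}(k^2\rho q)^{n_1/2}\lesssim\zeta^{n_1+n_2}$$
to the expected number of admissible pairs, by (8)–(10). Summing over units shows that, with probability $1-o(1)$, every admissible pair has $|S\cup T|\le D$. This event depends only on the positions, and we work on it.

*Step 2: reduction to a sum of squares.* Given the positions, the signs in different units are independent. Because of the blank model, their null density in each unit is at least half the uniform density. Use Parseval's identity, the bound of relative entropy by $\chi^2$, Pinsker's inequality and (13). It then suffices to show that
$$\sum_{\text{units}}\mathbb E\sum_{(S,T)}|\Theta_{S,T}|^2\,\Phi_S^2\,\Phi_T'^2=o(1).\tag{16}$$
The inner sum is over admissible pairs on at most $D$ points. The bounded number $\Theta_{S,T}$ is the sum over $j$ of the field moment of $G_j$ minus that of $H_j$.

*Step 3: classification of bins.* For a bin meeting $S\cup T$, let $n_1,n_2$ be as above; $n_1$ is even. Let $e$ be $n_1+n_2$ minus the number of connected components of these points under closeness. Admissibility gives $e\ge n_1/2$. Put $\Lambda=k^2\ell q$.

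There are boundedly many patterns of such counts. By Lemma 11 and the Poisson moment formula, the contribution of one pattern in one unit is at most a constant times the product, over its bins, of the *weights*
$$M^dk^{n_1+n_2}q^e\,\ell^{\,n_2+n_1/2}=M^d(k\ell)^{n_2}\Lambda^{n_1/2}q^{e-n_1/2}.$$
From (8)–(10) we have
$$k\ell\lesssim M^{-d-1},\qquad M^d\Lambda\lesssim M^{-2},\qquad(k\ell)^2q=\Lambda\ell.$$
Field moments factor over bins. By parity, each bin has one of the following four types. In the table, $r$ is evaluated at the two single points.

| Type | Description | Factor in $G_j$ | Factor in $H_j$ | Weight $\lesssim$ |
|---|---|---|---|---|
| I | $e\le1$, no single points | $1$ | $1$ | $M^{-2}$ |
| II | $e=1$, two single points, both in $S$ or both in $T$ | $v_jr$ | $v_jr$ | $M^d\Lambda$ |
| III | one single point in each of $S,T$, and either $e=1$ or $n_2=1$ | $c_jr$ | $r$ | $\Lambda/M$ |
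| IV | $e\ge2$ and $n_1+n_2\ge4$ | bounded | bounded | $M^d\Lambda^2$ |

To verify the column for $H_j$, put $a=v_j(1+e^{\mathrm i\phi})$ and $a'=v_j(1-e^{-\mathrm i\phi})$. Given $\phi$, different components are independent. With subscripts denoting points, Lemma 8(c) gives the conditional moments
$$\mathbb E\sigma_1=1,\qquad\mathbb E\alpha_1\alpha_2=a\,r_{12},\qquad\mathbb E\alpha_1\alpha_2'=r_{12},$$
$$\mathbb E\sigma_1\sigma_2=1+aa'r_{12}^2,\qquad\mathbb E\alpha_1\sigma_2\alpha_3'=r_{13}+aa'r_{12}r_{23}.$$
Finally $\mathbb Ea=\mathbb Ea'=v_j$ and $\mathbb Eaa'=0$.

For the weights, note that $n_2\ge2$ in type I and $n_2\ge1$ in type III. In type IV, the weight divided by $M^d\Lambda^2$ is at most a constant times $\ell^2$, $\ell$, $(k\ell)^{n_2}q^{e-2}$ or $\Lambda$, according as $n_1=0$, $2$, $4$ or $n_1\ge6$. This ratio is $\lesssim M^{-2}$ unless $(n_1,n_2,e)=(4,0,2)$. We call a bin with those counts *critical*. Every bin, of any type, has weight $\lesssim M^{-2}$.

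*Step 4: summation.* By the table and (12), $\Theta_{S,T}=0$ unless the pair has a bin of type IV, or two bins of type III, or one of type III and two of type II. In each of these cases the product of the weights is $\lesssim M^{d-2}\Lambda^2$, unless the pair consists of a single critical bin. There are $\rho^{-d}$ units, so by (9) these terms contribute
$$\lesssim\varepsilon^{-d}\Lambda^2M^{-2}\lesssim\zeta^4$$
to (16).

A single critical bin consists of two close pairs of single points. If all four lie in $S$, or all four in $T$, then $\Theta_{S,T}=0$, because $\mathbb Ea^2=\mathbb Ea'^2=v_j^2$. Otherwise $|S|=|T|=2$. These terms contribute at most a constant times
$$\varepsilon^{-d}k^4q^2\,\sup\mathbb E\big[\Phi_S^2\Phi_T'^2\big],$$
where the supremum is over the locations of the four points. There are three cases.

* If $\gamma_*=\gamma_-$, Lemma 11 bounds the expectation by $O(\varepsilon^2)$.
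* If $\beta=2$, Lemma 11 bounds it by $O(\ell^2)=O(\varepsilon^2/M^2)$.
* Otherwise, Lemma 12, conditional independence given $\mathbf Z$, and Cauchy–Schwarz bound it by $O(\varepsilon^2/M^2)$.

By (9), the contribution is $O(\zeta^4)$ in each case. This proves (16). ∎

*Proof of Theorem 2.* Proposition 6 gives the upper bounds. Lemma 7 gives the lower bound for $n_{TV}$, and for $n_p$ when $\Gamma=(d+4)/2$.

Assume (7). Shrink $(X,Y)$ by a power of $\log(1/\varepsilon)$, so that the Lipschitz constant in Lemma 9 is at most $L$. The separation is still $\varepsilon^{1+o(1)}$. The Poisson sample has at least $n/2$ points with probability $1-o(1)$. So by Proposition 13, no test based on $\lfloor n/2\rfloor$ observations succeeds. Since $\eta$ is arbitrary and $n_p$ is monotone, $n_p(\varepsilon)\ge\varepsilon^{-\gamma_*+o(1)}$.

Condition (7) fails for $d\le2$, and for $d=3$ with $p\ge45/44$. For $d\ge4$ we have $d/(d-1)\le4/3$. This gives the range stated in part 2. For part 3, write $x=2d/\beta$, so that
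$$\gamma-\gamma_-=\frac{2(d+1)(d+2)}{(4d+4+x)(4d+6+x)}.$$
The condition $p<d/(d-1)$ gives $x>d^2-1$, and (7) gives $x>22$ when $d=3$. Both stated bounds follow. ∎

## 4. Discussion

Theorem 2 shows that, in this setting, the choice between Wasserstein and total variation smoothness is harmless when conditioning on one or two variables, and costly when conditioning on five or more. Several questions remain.

1. *Values of $p$ near one.* In the cases covered by part 3 we have not found the exact exponent. For $p=1$ and $d\ge3$, our bounds are $d+\frac12$ and $d+\frac12+\frac1{2(d^2+3d+3)}$. The proof of Lemma 12 fails there because a third point in the same bin can reveal a heavy cell.

2. *Vector-valued $X$ and $Y$.* The lower bounds carry over by embedding. The upper bound uses quantile functions to couple all the conditional laws at once, and would need another argument.

3. *Other separations and designs.* Since $W_p\ge W_1$, the lower bounds also hold for separation in $W_p$, whether on average or at a single value of $z$. They hold as well when the law of $Z$ is unrestricted. We do not claim that they are sharp for these larger problems.

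## Appendix A. Proof of Lemma 8

(a) Put $\pi=t/N$. Choose a size $r\in\{0,\dots,D\}$ with probability
$$\sum_{j=r}^D(-1)^{j-r}\binom jr\binom{N/2}j\pi^j,$$
and then choose a uniform subset of that size. Successive terms have ratio at most $t/2\le1/2$ in absolute value. So these numbers are nonnegative, and the one for $r=0$ is at least $1/2$. By binomial inversion, the size has $j$th binomial moment $\binom{N/2}j\pi^j$ for $0\le j\le D$. Hence the numbers sum to one, and any $j\le D$ given cells are all chosen with probability $\pi^j$.

(b) For each dyadic cube $Q$ of side $r_Q\in[\varepsilon,R]$, take an $O(1/r_Q)$-Lipschitz cutoff $\varphi_Q$ equal to one on $3Q$ and zero outside $5Q$. Put
$$\tilde\omega=cV\sum_Qr_Q\,\xi_Q\,\varphi_Q,$$
with the $\xi_Q$ independent and uniform on $[-1,1]$. For small $c$ we have $|\tilde\omega|\le w/8$, and the Lipschitz constant is $O(V\log(1/\varepsilon))$.

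Round the values of $\tilde\omega$ at bin centres to multiples of $\varepsilon$. Interpolate them by an $O(1/\varepsilon)$-Lipschitz partition of unity whose member for a bin equals one on its core and is supported within $\varepsilon$ of its centre. This defines $\omega$.

If $d_j>C\varepsilon$, choose $Q\ni z_j$ whose side is a small fixed multiple of $d_j$. Then $\xi_Q$ does not affect $\omega(z_0),\dots,\omega(z_{j-1})$. Up to an error of at most $\varepsilon$, the value $\omega(z_j)$ is $cVr_Q\xi_Q$ plus a function of the other variables. So the last constraint has conditional probability $\lesssim\varepsilon/(Vd_j)\asymp K(d_j)/N$. Conclude by induction on $j$.

(c) Take $2d+1$ grids of side $g$, shifted along the diagonal by multiples of $g/(2d+1)$. For each cube $Q$ of each grid, take an $O(1/g)$-Lipschitz cutoff $\varphi_Q$ which vanishes outside $Q$ and equals one at points of $Q$ farther than $g/(6d+6)$ from its boundary. Put
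$$\lambda=\exp\Big(\mathrm i\sum_Q\xi_Q\varphi_Q\Big),$$
with the $\xi_Q$ independent and uniform on $[-\pi,\pi]$.

Each of the $2d$ coordinates of two points $z,z'$ lies in the boundary layer of at most one grid. So some cube has $\varphi_Q(z)=1$ and $\varphi_Q(z')\in\{0,1\}$. Averaging over its $\xi_Q$ gives $\mathbb E\lambda(z)=\mathbb E\lambda(z)\lambda(z')=0$. The symmetry of the $\xi_Q$ makes $r$ real. The remaining properties are clear. ∎

## Appendix B. Proof of Lemma 12

Here $A=1$, $tN\asymp1$ and $t\lesssim1/M$. Moreover,
$$wN\lesssim1,\qquad kwN\asymp\zeta V^{p-d(p-1)}\lesssim1.\tag{17}$$

Write $S=\{1,2\}$. Let $E$ be the event that neither point is replaced and both lie in the same shifted heavy cell. Then $|\Phi_S|$ is at most the posterior probability of $E$. Let $E_1$ be the part of $E$ on which this is the only heavy cell of its box and window. We have
$$\mathbb P(E\setminus E_1\mid\mathbf Z)\lesssim t^2w\lesssim\varepsilon/M,$$
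so it suffices to treat $E_1$.

By Jensen's inequality we may reveal which of the other points were replaced. Condition on this, on $\mathbf Z$, and on the windows of all points. Points 1 and 2 share a window with probability $w$; otherwise $E_1$ is impossible. Let $J$ be the set of other unreplaced points in their box and window.

Call the configuration *bad* if $|J|>D$, or if some slot of the unit holds more than $D$ other replaced points. Including the randomness of the design, this has probability $O(\varepsilon^{-1}\zeta^{D-2})=O(\varepsilon^4)$.

Only $x_1,x_2,x_J$ and the replaced points in this window and unit are relevant. Take densities relative to the uniform law on the window. Let $p_0$ be the density of the positions of those replaced points.

*A lower bound for the total density.* Suppose that $x_1,x_2$ share a cell and the configuration is not bad. With probability at least $1/8$, both points are replaced and their box and window have no heavy cell. In that case $x_J$ is uniform. Expand the product of $f^0$ over the other replaced points. Each term omits one of the $D+1$ random cells of the slot containing $x_1$. Using that cell for both $x_1$ and $x_2$ contributes a factor $\gtrsim M^2/M$. So the total density is $\gtrsim Mp_0$.

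*An upper bound on $E_1$.* The density of the positions jointly with $E_1$ is $p_1p_0$, where
$$p_1\lesssim t\sum_{J'\subseteq J}p_{J'},\qquad p_{J'}=\mathbb E\prod_{j\in\{1,2\}\cup J'}N\,1\{x_j\in I+\omega(Z_j)\}.$$
Here $I$ is a uniform cell in the middle half of the window, independent of $\omega$. Each $p_{J'}$ is a probability density. Averaging over $I$ and then using Lemma 8(b) with $z_0=Z_1$ gives
$$\int p_{J'}^2\le\sup p_{J'}\lesssim N\prod_{j\in J'}K(d_j).$$

Outside the bad event, the posterior probability of $E_1$ is thus $\lesssim p_1/M$, and its second moment is $\lesssim M^{-1}\int p_1^2$. Now average over the windows, and use $wt^2N\asymp\varepsilon$. This gives
$$\mathbb E[\Phi_S^2\mid\mathbf Z]\lesssim\frac\varepsilon M\,\Xi+\mathbb P(\text{bad}\mid\mathbf Z),\qquad\Xi=\sum\prod_jwK(d_j).$$
The sum is over ordered tuples of at most $D$ distinct other points of the box, including the empty tuple.

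Expand $\Xi^2$. By (17), a factor belonging to a repeated point, or to one of the fixed points, is $O(1)$. The factor of any other point is at most a sum of boundedly many terms $wK(|Z_j-z|)$, with $z$ an earlier point. Integrating such a term against the Poisson intensity on the box gives
$$\lesssim nw(N\varepsilon^d+R^d)\lesssim1,$$
by (8) and (17). Integrating the points in reverse order yields $\mathbb E\,\Xi^2\lesssim1$. Finally,
$$\mathbb E\big[\mathbb P(\text{bad}\mid\mathbf Z)^2\big]\lesssim\varepsilon^4\lesssim(\varepsilon/M)^2.\qquad∎$$

## References

[AGS08] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[AL26] P. M. Aronow, P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[CDKS18] C. Canonne, I. Diakonikolas, D. Kane, A. Stewart. Testing conditional independence of discrete distributions. STOC 2018.

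[CHB26] D. Chen, R. Hore, R. F. Barber. Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.

[DK16] I. Diakonikolas, D. Kane. A new approach for testing properties of discrete distributions. FOCS 2016.

[IS03] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[KBRW24] E. Kennedy, S. Balakrishnan, J. Robins, L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52 (2024).

[KNBW22] I. Kim, M. Neykov, S. Balakrishnan, L. Wasserman. Local permutation tests for conditional independence. *Ann. Statist.* 50 (2022).

[LNS99] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999).

[NBW21] M. Neykov, S. Balakrishnan, L. Wasserman. Minimax optimal conditional independence testing. *Ann. Statist.* 49 (2021).

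[NWKB23] M. Neykov, L. Wasserman, I. Kim, S. Balakrishnan. Nearly minimax optimal Wasserstein conditional independence testing. arXiv:2308.08672.

[SGWH20] Y. Shen, C. Gao, D. Witten, F. Han. Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48 (2020).

[SP20] R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48 (2020).

[W21] A. Warren. Wasserstein conditional independence testing. arXiv:2107.14184.

[WB19] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25 (2019).
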